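# Maximizing utility in zero-sum games by anticipating what a learner will forget

Claude

*Autonomous unpublished manuscript*

## Abstract

Assos, Dagan and Daskalakis showed that an optimizer facing the Replicator Dynamics in a zero-sum game can do no better than to hold one mixed strategy fixed. Their learner keeps every observation forever. We ask how much the optimizer gains from planning when the learner discounts or deletes old observations, and how the learner should weight its data to keep this gain small.

We give three results. First, for every weighting of the past with finite total weight, the largest per-round advantage of planning over constant play is exactly the value of a linear program that does not mention the game. If exponential weights are cut off when they reach a fraction $q$ of their initial size, this value is $q$. For a sliding window it is the whole payoff range. Second, among all weightings that delete data at age $M$ and have mean age $M/N$, where $N\ge2$, the smallest possible advantage is $\Theta(e^{-N})$. Third, in discrete time we consider learners with $m$ actions that apply an arbitrary function to an arbitrary signed weighted sum of the last $M$ loss vectors. The best such learner concedes $\Theta(\sqrt{\ln H/H})$ per round above the value of the game, where $H=M/\ln m\ge3$. This exceeds the optimal rate for general bounded-recall learners, due to Schneider and Vodrahalli, by a factor of order $\sqrt{\ln H}$.

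## 1 Introduction

An agent that knows which learning algorithm its opponent runs can predict the opponent's reactions and schedule its own moves around them. In auctions and other general-sum games, this can be worth a constant per round [Braverman et al., 2018, Deng et al., 2019]. Assos, Dagan and Daskalakis [2024] found a setting in which scheduling is worth nothing. In a zero-sum game against the Replicator Dynamics, the optimizer's reward depends only on how long each action is played, so a constant strategy is optimal.

Their argument uses the fact that the learner's state moves only in response to the current play. Many learners also discard data, either to follow a changing environment or to comply with a retention limit. Such a learner moves once when an observation arrives and again when it leaves, and the optimizer can time both movements. This suggests the following question.

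**Meta Question.** *In a zero-sum game, what is it worth to know when the learner will forget?*

**Setting.** The game is a matrix $A\in[0,1]^{n\times m}$. At time $t$ the optimizer plays $x(t)$ in the simplex $\Delta_n$, and the learner plays $y(t)\in\Delta_m$. The learner's loss vector is $\ell(t)=A^\top x(t)$, and the optimizer receives $\langle \ell(t),y(t)\rangle$. We set $\ell(t)=0$ before play begins. The value of the game is $\mathrm{Val}(A)=\max_x\min_j (A^\top x)_j$.

**Continuous-time games.** Suppose the learner weights each past loss by a function of its age and then responds as the Replicator Dynamics does. Without forgetting, the best strategy and the best constant strategy earn the same reward. Any gap between them is therefore caused by the weights.

**Question 1.** *For a given weighting of the past, by how much can the best strategy outperform the best constant strategy?*

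**Bounded recall.** Now suppose that observations must be deleted at age $M$. Giving equal weight to the retained observations is known to fail [Schneider and Vodrahalli, 2024]. The learner can instead fade them out before deleting them, at the price of using its data less fully.

**Question 2.** *Which weighting of the last $M$ rounds is least exploitable, and how much can an optimizer still extract from it?*

### 1.1 Preliminaries

**Definition 1 (Logit response).** For $\eta>0$ and $u\in\mathbb R^m$, let
$$\Psi(u)=-\frac1\eta\ln\sum_j e^{-\eta u_j},\qquad y_\eta(u)=\nabla\Psi(u)=\Big(\frac{e^{-\eta u_j}}{\sum_i e^{-\eta u_i}}\Big)_{j}.$$

The function $\Psi$ is concave. We use the standard bounds
$$\langle u,y_\eta(u)\rangle\le\min_j u_j+\frac{\ln m}{\eta},\qquad \|y_\eta(u)-y_\eta(u')\|_1\le2\eta\|u-u'\|_\infty. \tag{1}$$

**Definition 2 (Memory).** A *memory* is a probability measure $\mu$ on $[0,\infty)$, which gives the weight assigned to each age. It has *recall* $M$ if it is supported on $[0,M]$. Its *mean age* is $\int s\,\mu(ds)$. For a bounded Borel function $c$, we write $(\mu*c)(\tau)=\int c(\tau-s)\,\mu(ds)$.

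**Definition 3 (Truncated exponential memory).** For $\rho\ge0$ and $M>0$, the memory $\mu_{\rho,M}$ has density proportional to $e^{-\rho s}$ on $[0,M]$. The case $\rho=0$ is the *sliding window*.

### 1.2 Algorithms for the learner

**Definition 4 (Replicator Dynamics with memory $\mu$).** In continuous time, the learner plays
$$y(t)=y_\eta(u(t)),\qquad u=\mu*\ell .$$
Let $R^*(T)$ be the supremum of $\int_0^T\langle\ell(t),y(t)\rangle\,dt$ over Borel strategies $x(\cdot)$. Let $R_{\rm const}(T)$ be the supremum over constant strategies. The *value of anticipation* is
$$\mathrm{Adv}(\mu)=\sup_{A,\eta}\ \limsup_{T\to\infty}\frac{R^*(T)-R_{\rm const}(T)}{T},$$
where $A$ ranges over games of all sizes.

Replacing $\mu$ by Lebesgue measure gives the usual Replicator Dynamics. Any finite total weight can be absorbed into $\eta$.

**Definition 5 (Filter learner).** In discrete time, a *filter learner with recall $M$* consists of real weights $w_1,\dots,w_M$ and a function $Q:\mathbb R^m\to\Delta_m$. In round $t$ it plays
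$$y(t)=Q\Big(\sum_{s=1}^M w_s\,\ell(t-s)\Big).$$
Let $R^*_{\rm disc}(T)$ be the optimizer's optimal reward over $T$ rounds. The *surplus* conceded by the learner is
$$\mathrm{Sur}(w,Q)=\sup_A\ \limsup_{T\to\infty}\Big(\frac{R^*_{\rm disc}(T)}T-\mathrm{Val}(A)\Big),$$
where $A$ ranges over games with $m$ columns.

The weights may be negative, and $Q$ need not be monotone or continuous. The class contains Multiplicative Weights Update (MWU), follow the regularized or perturbed leader, and their optimistic variants, each run on an arbitrarily weighted window.

### 1.3 Our results

#### 1.3.1 Continuous-time games

Our answer to Question 1 is a linear program whose variable is a single function on the real line:
$$\mathrm{LP}(\mu)=\sup\Big\{c(0)-(\mu*c)(0)\ :\ c:\mathbb R\to[0,1]\text{ continuous},\ \ (\mu*c)(\tau)\ge(\mu*c)(0)\ \text{ for all }\tau\Big\}.$$
One can think of $c(\tau)$ as the loss of an action $\tau$ time units after the learner selects it. The constraint says that the action looks best at the moment it is selected. The objective is the amount by which its true loss then exceeds its remembered loss.

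**Theorem 1 (informal).** *For every memory, $\mathrm{Adv}(\mu)=\mathrm{LP}(\mu)$. In particular, $\mathrm{Adv}(\mu_{\rho,M})=e^{-\rho M}$.*

This is proved in Section 2.1 (Theorem 4 and Proposition 1). Against a sliding window, the optimizer can earn almost $1$ per unit time in a game where every constant strategy earns almost $0$.

One might expect a smooth taper to be much safer than an abrupt cutoff. At a given mean age, it can help only by a constant factor.

**Theorem 2 (informal).** *Among memories with recall $M$ and mean age $M/N$, where $N\ge 2$, the least value of anticipation is $\Theta(e^{-N})$. Truncated exponential memory attains this order.*

The formal statement is Theorem 5 in Section 2.3.

#### 1.3.2 A tight lower bound for discrete-time games

In discrete time, a short memory is costly as well, because it reacts to noise. We determine the best balance between the two costs.

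**Theorem 3 (informal).** *Let $H=M/\ln m\ge3$. The least surplus conceded by a filter learner with $m$ actions and recall $M$ is $\Theta(\sqrt{\ln H/H})$. It is attained, up to a constant factor, by MWU with truncated exponential weights. The same rate holds for long-run per-round regret.*

The formal statement is Theorem 6 in Section 3. Schneider and Vodrahalli [2024] achieve $O(1/\sqrt H)$ by averaging the outputs of MWU over all window lengths up to $M$. Theorem 3 shows that no weighting of the inputs can match this, whatever function is applied afterwards.

Two features of these statements should be kept in mind. The games in Theorems 1 and 2 may have many actions, and $\eta$ may be large. Theorem 3 holds for every $m\ge2$, but it relies on the optimizer's ability to play mixed strategies.

### 1.4 Related Work

**Optimizing against learners.** This line of work begins with Braverman et al. [2018] and Deng et al. [2019]. Our starting point is the theorem of Assos et al. [2024] on constant strategies, and we use their log-sum-exp potential. Guo and Mu [2023] and Su and Vlatakis-Gkaragkounis [2026] study the gain caused by discrete updates in zero-sum games. Assos et al. [2025], Ahmadi et al. [2026] and Overman [2026] prove hardness results for planning. The results just mentioned concern learners that retain the whole history.

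**Bounded recall.** The closest work is that of Schneider and Vodrahalli [2024], which follows Zapechelnyuk [2008]. They prove that mean-based learners on an unweighted window have per-round regret at least $1/18-o(1)$. They also show that stationary learners symmetric in the last $M$ rounds have regret $\Omega(1)$, and that the optimal bounded-recall rate is $\Theta(\sqrt{\ln m/M})$. To our knowledge, this last bound was the best lower bound covering arbitrary weights. Step 1 of our proof of Theorem 6 adapts their observation that low regret forces approximate best responses. Example 1 raises their constant $1/18$ to $1-1/m$ in the long run.

**Discounted and filtered learners.** Exponential discounting is analyzed by Freund and Hsu [2008], Kapralov and Panigrahy [2011], and Fudenberg and Levine [2014], among others. Our Proposition 2 is the usual potential argument with one added truncation term. Abdelraouf and Shamma [2026] model learners as a linear filter followed by a softmax, and compare the rewards of different filters.

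**Tools from control and probability.** Inequality (2) below is the correlation inequality behind the stability multipliers of O'Shea [1967] and Zames and Falb [1968]. Cyclic examples showing that such inequalities are tight in high dimension appear, for other problems, in Kharitenko and Scherer [2022] and Goujaud et al. [2023]. Inequality (5) is the "new worse than used" property, familiar for geometric sums [Brown, 1990].

## 2 Optimizing utility in continuous-time games

### 2.1 The value of anticipation

We first evaluate constant strategies. Define
$$\mathrm{Val}_\eta(A)=\max_{x\in\Delta_n}\langle A^\top x,\,y_\eta(A^\top x)\rangle,\qquad E(T)=2\eta\int_0^T\mu((t,\infty))\,dt=o(T).$$
The first quantity is the quantal Stackelberg value [Milec et al., 2021]. By (1), it is at most $\mathrm{Val}(A)+\ln m/\eta$.

Against a constant strategy $x$ we have $u(t)=\mu([0,t])A^\top x$. The Lipschitz bound in (1) therefore gives
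$$|R_{\rm const}(T)-T\,\mathrm{Val}_\eta(A)|\le E(T).$$

**Theorem 4.** *For every memory $\mu$, game $A$, and $\eta,T>0$,*
$$R^*(T)-R_{\rm const}(T)\le T\cdot\mathrm{LP}(\mu)+2E(T).$$
*Moreover, $\mathrm{Adv}(\mu)=\mathrm{LP}(\mu)$. The supremum is approached by circulant games with one additional constant column, in which the optimizer cycles through its pure actions.*

*Proof.* **Upper bound.** Fix a strategy on $[0,T)$, and extend it periodically to $\mathbb R$. Let $\tilde\ell$ be the resulting loss vector, and put $\tilde u=\mu*\tilde\ell$ and $\tilde y=y_\eta(\tilde u)$. Define
$$c(\tau)=\frac1T\int_0^T\langle\tilde\ell(t+\tau),\tilde y(t)\rangle\,dt .$$
This function takes values in $[0,1]$. It is continuous because translation is continuous in $L^1$.

For $t\in[0,T)$ we have $\|\tilde u(t)-u(t)\|_\infty\le\mu((t,\infty))$. By (1), the strategy earns at most $Tc(0)+E(T)$.

Let $U=\mu*c$. Fubini's theorem gives $U(\tau)=\frac1T\int_0^T\langle\tilde u(t+\tau),\tilde y(t)\rangle\,dt$. Since $\Psi$ is concave and $\tilde u$ is periodic,
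$$U(\tau)-U(0)\ \ge\ \frac1T\int_0^T\big[\Psi(\tilde u(t+\tau))-\Psi(\tilde u(t))\big]\,dt=0. \tag{2}$$
Thus $c$ is feasible, and $c(0)\le U(0)+\mathrm{LP}(\mu)$.

Each $\tilde u(t)$ has the form $A^\top\bar x$ with $\bar x\in\Delta_n$, so $U(0)\le\mathrm{Val}_\eta(A)$. This proves the upper bound.

**Lower bound.** Fix a feasible $c$, let $U=\mu*c$, and let $\delta\in(0,1)$. We make the minimum of $U$ strict, make $c$ periodic, and then turn it into a game.

*Making the minimum strict.* Let $\beta(\tau)=\int e^{-(\tau+s)^2}\mu(ds)$, which lies in $[0,1]$. If $\hat\mu$ is the characteristic function of $\mu$, then
$$(\mu*\beta)(\tau)=\frac1{2\sqrt\pi}\int_{\mathbb R}e^{-\omega^2/4}\,|\hat\mu(\omega)|^2\cos(\omega\tau)\,d\omega .$$
This function is continuous and vanishes at infinity. Its unique maximum is at $0$, because $\hat\mu$ is nonzero near $0$.

Put $c_1=(1-\delta)c+\delta(1-\beta)$ and $U_1=\mu*c_1$. Then
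$$c_1(0)-U_1(0)\ge c(0)-U(0)-2\delta .$$
Choose $r>0$ such that $c_1\ge c_1(0)-\delta$ on $[-r,r]$. There is then $\gamma\in(0,\delta]$ such that $U_1(\tau)\ge U_1(0)+\gamma$ whenever $|\tau|\ge r$.

*Making the function periodic.* Choose $L\ge r$ with $\mu((L,\infty))\le\gamma/4$, and let $P=4L+2$. Take a continuous $P$-periodic function $c_2:\mathbb R\to[0,1]$ such that

- $c_2=c_1$ on $[-L,L]$;
- $c_2\ge c_1$ on $[-L-1,L+1]$;
- $c_2(\tau)=1$ for $L+1\le|\tau|\le P/2$.

Then $c_2\ge c_1$ throughout $[-P/2-L,\,P/2]$. Hence $U_2=\mu*c_2$ satisfies $U_2\ge U_1-\gamma/4$ on $[-P/2,P/2]$. Also $U_2(0)\le U_1(0)+\gamma/4$. It follows that
$$U_2(\tau)\ge v:=U_2(0)+\gamma/2\qquad\text{whenever }\operatorname{dist}(\tau,P\mathbb Z)\ge r. \tag{3}$$
In particular $v\in[0,1]$. Moreover $v\le U_1(0)+\delta$.

*The game.* Choose $n$ so large that $c_2$, and hence $U_2$, varies by at most $\gamma/20$ on intervals of length $d=P/n$. Set
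$$A_{ij}=c_2((i-j)d)\qquad(i,j\in\mathbb Z_n),$$
and append a column whose entries all equal $v$. This column gives $\mathrm{Val}(A)\le v$, so
$$\mathrm{Val}_\eta(A)\le U_1(0)+\delta+\ln(n+1)/\eta .$$

At time $t$, let the optimizer play row $\lfloor t/d\rfloor \bmod n$. Consider $t$ so large that $\mu((t,\infty))\le\gamma/20$. For each $j\in\mathbb Z_n$,
$$|\ell_j(t)-c_2(t-jd)|\le\gamma/20,\qquad |u_j(t)-U_2(t-jd)|\le\gamma/10 .$$
The column $j=\lfloor t/d\rfloor\bmod n$ therefore has remembered loss at most $U_2(0)+3\gamma/20$.

Call a column *far* if it is the appended column or if $\operatorname{dist}(t-jd,P\mathbb Z)\ge r$. By (3), each far column has remembered loss at least $U_2(0)+8\gamma/20$. The learner thus gives the far columns total probability at most $(n+1)e^{-\eta\gamma/4}$. Every other column has $\ell_j(t)\ge c_1(0)-2\delta$.

The long-run advantage over constant play is consequently at least
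$$c_1(0)-U_1(0)-3\delta-(n+1)e^{-\eta\gamma/4}-\frac{\ln(n+1)}\eta .$$
Letting $\eta\to\infty$ gives $\mathrm{Adv}(\mu)\ge c(0)-U(0)-5\delta$. Since $c$ and $\delta$ were arbitrary, the proof is complete. ∎

For truncated exponential memory, the program can be solved exactly.

**Proposition 1.** *For all $\rho\ge0$ and $M>0$, we have $\mathrm{Adv}(\mu_{\rho,M})=e^{-\rho M}$.*

*Proof.* Write $\mu=\mu_{\rho,M}$, $q=e^{-\rho M}$ and $Z=\int_0^Me^{-\rho s}ds$, so that $\rho Z=1-q$. For continuous $c$, the function $U=\mu*c$ is differentiable, and
$$ZU'(\tau)=c(\tau)-q\,c(\tau-M)-(1-q)U(\tau).$$
If $c$ is feasible, then $U'(0)=0$. Hence $c(0)-U(0)=q\,(c(-M)-U(0))\le q$.

For the converse, fix $b\in(0,1/2)$. Choose a $C^1$ function $V$, supported in $(-3M/2,-M/2)$, with
$$0\le V\le b,\qquad -b\le ZV'\le1-2b,\qquad ZV'(-M)=1-2b .$$
For instance, let $ZV'$ be a very narrow triangular spike at $-M$, followed by a shallow negative triangle of the same area. Put $f=Z(V'+\rho V)$, which takes values in $[-b,1-b]$, and define
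$$c(\tau)=b+\sum_{k\ge0}q^kf(\tau-kM).$$
The summands have disjoint supports, so $c$ takes values in $[0,1]$. Furthermore,
$$(\mu*c)(\tau)=b+\int_0^\infty(V'+\rho V)(\tau-s)\,e^{-\rho s}\,ds=b+V(\tau).$$
This is minimized at $0$, so $c$ is feasible. Its objective value is $qf(-M)\ge q(1-2b)$. Let $b\to0$ and apply Theorem 4. ∎

### 2.2 Connection to random walks

The dual of the linear program has a probabilistic meaning. A *stopped walk* starts at $0$. At each stage, independently of the past, it either stops, with a fixed positive probability, or takes a step from a fixed distribution on $\mathbb R$. A memory with a small value of anticipation must be close to the law of the final position of such a walk.

**Lemma 1.** *Let $\varepsilon>\mathrm{LP}(\mu)$ and $\Lambda>0$. There is a stopped walk whose final position $X$ satisfies*
$$\Big|\mathbb E f(X)-\int f\,d\mu\Big|\le\varepsilon\qquad\text{for every $\Lambda$-Lipschitz }f:\mathbb R\to[0,1].$$

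*Proof.* Let $\mathcal K$ be the set of these Lipschitz functions. It is convex, and it is compact under locally uniform convergence. For $c\in\mathcal K$ and a finitely supported measure $\Pi\ge0$ on $\mathbb R$, write $U=\mu*c$ and define
$$J(c,\Pi)=c(0)-U(0)+\sum_\tau\Pi(\tau)\big(U(-\tau)-U(0)\big).$$
If $c$ is feasible, then $\inf_\Pi J(c,\Pi)=c(0)-U(0)$. Otherwise the infimum is $-\infty$.

The function $J$ is affine and continuous in each argument, where measures carry the total variation norm. Both domains are convex, and $\mathcal K$ is compact. Under these conditions the minimax theorem [Sion, 1958] gives
$$\inf_\Pi\max_{c\in\mathcal K}J=\max_{c\in\mathcal K}\inf_\Pi J\le\mathrm{LP}(\mu).$$
Fix $\Pi$ such that $J(c,\Pi)\le\varepsilon$ for all $c\in\mathcal K$, and let $|\Pi|$ be its total mass. Let the walk stop with probability $1/(1+|\Pi|)$ and step by $\tau$ with probability $\Pi(\tau)/(1+|\Pi|)$.

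Given $f\in\mathcal K$, set $c(z)=\mathbb Ef(X-z)$. This function is also in $\mathcal K$. Conditioning on the first stage gives
$$(1+|\Pi|)\,c(z)=f(-z)+\sum_\tau\Pi(\tau)\,c(z-\tau).$$
Put $z=-s$ and integrate against $\mu(ds)$ to obtain
$$(1+|\Pi|)\,U(0)=\int f\,d\mu+\sum_\tau\Pi(\tau)\,U(-\tau).$$
Therefore $\mathbb Ef(X)-\int f\,d\mu=J(c,\Pi)\le\varepsilon$. Applying this to $1-f$ gives the other inequality. ∎

### 2.3 The least exploitable memory

**Theorem 5.** *Every memory with recall $M$ and mean age $M/N$ satisfies*
$$\mathrm{Adv}(\mu)\ge e^{-N-8}.$$
*For every $N\ge2$, some truncated exponential memory with this recall and mean age satisfies $\mathrm{Adv}(\mu)\le e^{-N+2}$.*

*Proof.* We begin with the second statement. Write $z=\rho M$. For $z>0$, the mean age of $\mu_{\rho,M}$ is $M\big(\frac1z-\frac1{e^z-1}\big)$. Hence
$$N=z+\frac{z^2}{e^z-1-z}\le z+2 .$$
At $z=0$ we have $N=2$, and by continuity every $N\ge2$ occurs. Proposition 1 gives $\mathrm{Adv}=e^{-z}\le e^{-N+2}$.

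For the first statement, note that $\mathrm{LP}(\mu)$ is unchanged by rescaling time. We may therefore take $M=1$. We may also assume $\mathrm{LP}(\mu)<1/2$. Fix $\varepsilon\in(\mathrm{LP}(\mu),1/2)$, and define $\lambda>0$ by $e^{-\lambda}=\varepsilon/(1-\varepsilon)$.

Fix $r\in(0,1)$, and take the walk from Lemma 1 with $\Lambda=1/r$. Apply the lemma to the functions $\min\{1,\operatorname{dist}(z,[0,1])/r\}$ and $\min\{1,\max\{0,z\}\}$. This gives
$$\Pr[X\notin(-r,1+r)]\le\varepsilon,\qquad \frac1N\le\varepsilon+\int_0^1\Pr[X\ge a]\,da. \tag{4}$$

Let $G(a)$ be the probability that the walk ever visits $[a,\infty)$. After its first visit, its further displacement is an independent copy of the walk. Consequently
$$G(a+b)\ge G(a)\,G(b)\qquad(a,b>0). \tag{5}$$
For the same reason, $\Pr[X\ge1+r]\ge G(1+2r)\Pr[X>-r]$. By (4), this implies $G(1+2r)\le e^{-\lambda}$.

For $x\in(0,1]$, let $k=\lceil1/x\rceil\le(1+x)/x$. By (5) and monotonicity, $G((1+2r)x)^k\le G(1+2r)$. Thus
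$$G((1+2r)x)\le e^{-\lambda x/(1+x)} .$$
We have $\Pr[X\ge a]\le G(a)$. Substitute $a=(1+2r)x$ and then $v=x/(1+x)$. Since $(1-v)^{-2}\le1+6v$ on $[0,1/2]$,
$$\int_0^1\Pr[X\ge a]\,da\le(1+2r)\int_0^{1/2}\frac{e^{-\lambda v}}{(1-v)^2}\,dv\le(1+2r)\Big(\frac1\lambda+\frac6{\lambda^2}\Big).$$

The number $\lambda$ does not depend on $r$, and $\varepsilon\le e^{-\lambda}\le\lambda^{-2}$. Letting $r\to0$ in (4) gives $1/N\le1/\lambda+7/\lambda^2$. Hence
$$N\ge\frac{\lambda^2}{\lambda+7}\ge\lambda-7 .$$
It follows that $\varepsilon\ge e^{-\lambda}/2\ge e^{-N-8}$. Let $\varepsilon$ decrease to $\mathrm{LP}(\mu)$ and apply Theorem 4. ∎

## 3 A tight lower bound for discrete-time games with bounded recall

Throughout this section, $m\ge2$ and $H=M/\ln m\ge3$. The learner's regret is
$$\sum_{t\le T}\langle\ell(t),y(t)\rangle-\min_j\sum_{t\le T}\ell_j(t).$$
Since $\min_j\sum_{t\le T}\ell_j(t)\le T\,\mathrm{Val}(A)$, the surplus is at most the worst-case long-run regret per round. We prove the upper bound for regret and the lower bound for surplus, so both bounds apply to both quantities.

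**Proposition 2.** *Let $\rho=\ln H/(2M)$ and $\eta=\sqrt{\ln H/H}$. The filter learner with $w_s=(1-\rho)^{s-1}$ and $Q=y_\eta$ has regret at most $2T\sqrt{\ln H/H}+M$ on every loss sequence in $[0,1]^m$.*

*Proof.* Note that $0<\rho<1$. Let $h(t)=\sum_sw_s\ell(t-s)$ and $q=(1-\rho)^M$. Then
$$h(t+1)-h(t)=\ell(t)-\rho h(t)-q\,\ell(t-M).$$
This vector lies in $[-1,1]^m$, because $\rho\sum_sw_s+q=1$. Hoeffding's lemma gives
$$\langle h(t+1)-h(t),\,y(t)\rangle\le\Psi(h(t+1))-\Psi(h(t))+\eta/2 .$$
Combining these relations with (1), we get for every action $j$
$$\langle\ell(t),y(t)\rangle\le\Psi(h(t+1))-\Psi(h(t))+\rho h_j(t)+\frac\eta2+\frac{\rho\ln m}\eta+q .$$

Now sum over $t\le T$. The potential terms contribute at most $\|h(T+1)\|_\infty\le M$, and $\sum_t\rho h_j(t)\le\sum_t\ell_j(t)$. Finally, $\rho\ln m/\eta=\eta/2$ and $q\le H^{-1/2}\le\eta$. ∎

**Theorem 6.** *There is an absolute constant $c_0>0$ such that every filter learner with $m$ actions and recall $M$ satisfies*
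$$\mathrm{Sur}(w,Q)\ge c_0\sqrt{\frac{\ln H}{H}} .$$

*Proof sketch.* Suppose the surplus is at most $\varepsilon$.

- Constant play forces the learner to respond almost optimally to its remembered losses.
- Random play forces the weights to be spread out. The filter must then strongly attenuate an exponential $e^{\theta t}$ with $|\theta|=O(\varepsilon^2/\ln m)$.
- A combination of $e^{\theta t}$, $e^{-\theta t}$ and a constant makes an action look attractive only while it is actually bad. Since recall is bounded, a finite piece of this signal suffices. Scaling that piece into the payoff range costs a factor $e^{O(1+\varepsilon^2H)}$.

Together these give $\varepsilon\ge e^{-O(1+\varepsilon^2H)}$, which implies the bound.

*Proof of Theorem 6.* We may assume $\mathrm{Sur}(w,Q)<1/20000$. Fix any $\varepsilon$ with $\mathrm{Sur}(w,Q)<\varepsilon\le1/20000$.

**Step 1: the learner approximately best responds.** Let $W=\sum_sw_s$. In the game with the single row $u\in[0,1]^m$, the learner plays $Q(Wu)$ after round $M$. Hence
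$$\langle u,Q(Wu)\rangle\le\min_ju_j+\varepsilon .$$
If $W=0$, taking $u=\mathbf 1-e_j$ would give $Q(0)_j\ge1-\varepsilon$ for every $j$, which is impossible. So we may replace $w$ by $w/W$ and $Q$ by $Q(W\,\cdot)$, without changing the learner. From now on $\sum_sw_s=1$, and
$$\langle v,\,Q(\tfrac12\mathbf 1+v)\rangle\le\min_jv_j+\varepsilon\qquad\text{for all }v\in[-\tfrac12,\tfrac12]^m. \tag{6}$$

The remaining steps use the game whose rows are all the vectors in $\{1/2\}\times\{0,1\}^{m-1}$. Its value is $1/2$. We call action $1$ *safe* and the other actions *risky*.

The optimizer can produce any loss vector $\ell(t)=\frac12\mathbf 1+g(t)$ with $g_1(t)=0$ and $\|g(t)\|_\infty\le1/2$. Its *excess reward* over the value is $\langle g(t),y(t)\rangle$. For $t>M$, the learner plays $Q(\frac12\mathbf 1+v(t))$, where $v(t)=\sum_sw_s\,g(t-s)$.

**Step 2: the weights are spread out.** Let $k=\lfloor\log_2m\rfloor\ge\frac12\ln m$, and define
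$$S=\sum_{j\in\mathbb Z_k}\Big(\sum_{s\equiv j\ (\mathrm{mod}\ k)}w_s^2\Big)^{1/2}>0 .$$
We claim that
$$S\le1120\,\varepsilon . \tag{7}$$

Assign to each risky action $i$ a pattern $\pi_i\in\{\pm1\}^{\mathbb Z_k}$, so that every pattern or its negative is used. This is possible because $2^{k-1}\le m-1$. Set
$$\alpha=\min\Big\{\frac14,\frac1{20S}\Big\},\qquad \gamma=\frac{\alpha S}8=\min\Big\{\frac S{32},\frac1{160}\Big\}.$$
The optimizer draws independent uniform signs $\xi_t$ and plays
$$g_i(t)=\gamma+\alpha\,\xi_t\,\pi_i(t\bmod k)\qquad(i\ge2).$$

Fix $t>M$. For each risky action,
$$v_i(t)=\gamma+\alpha\sum_j\pi_i(j)Z_j,\qquad\text{where } Z_j=\sum_{s:\ t-s\equiv j}w_s\,\xi_{t-s}.$$
Let $Z=\sum_j|Z_j|$. The bound $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$ and Hölder's inequality give $\mathbb EZ\ge S/\sqrt3$. Minkowski's inequality gives $\mathbb EZ^2\le S^2$. By the Paley–Zygmund and Markov inequalities,
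$$\Pr[S/4\le Z\le5S]\ \ge\ \Big(\frac1{\sqrt3}-\frac14\Big)^2-\frac1{25}\ \ge\ 0.06 .$$

Negating all the signs $\xi$ leaves $Z$ unchanged. For at least one of $\xi$ and $-\xi$, some risky action has $\sum_j\pi_i(j)Z_j=-Z$. Thus, with probability at least $0.03$, both
$$\|v(t)\|_\infty\le\gamma+5\alpha S\le\tfrac12\qquad\text{and}\qquad\min_iv_i(t)\le\gamma-\alpha S/4=-\gamma .$$
Since $v_1(t)=0$, inequality (6) gives $y_1(t)\le\varepsilon/\gamma$ on this event.

The sign $\xi_t$ is independent of $y(t)$. The expected excess reward is therefore
$$\gamma\,\mathbb E[1-y_1(t)]\ge0.03\,(\gamma-\varepsilon).$$
For each horizon, some realization of the signs earns at least the expected total reward. Hence $0.03(\gamma-\varepsilon)\le\varepsilon$, so $\gamma\le35\varepsilon<1/160$. It follows that $\gamma=S/32$, which proves (7).

**Step 3: an attenuated exponential.** Define $F(\theta)=\sum_sw_se^{-\theta s}$. The filter maps the signal $e^{\theta t}$ to $F(\theta)e^{\theta t}$, and $F(0)=1$. Put
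$$\theta_0=144S^2/k,\qquad K=\theta_0M .$$
By (7), $2\theta_0k\le1$, and so $1-e^{-2\theta_0k}\ge\theta_0k$. Applying Cauchy–Schwarz within each residue class gives
$$|F(\theta_0)|\le S\,(1-e^{-2\theta_0k})^{-1/2}\le1/12 .$$

Let $\theta$ be a real solution of $F(\theta)=1/12$ with the smallest absolute value. By continuity, such a solution exists and satisfies $0<|\theta|\le\theta_0\le1/2$. Its minimality implies $F(-\theta)\ge1/12$.

Cauchy–Schwarz also gives $\|w\|_1^2\le S^2(M/k+1)\le K+1$, so $\|w\|_1\le e^K$. Therefore
$$1/12\le F(-\theta)\le\|w\|_1e^{|\theta|M}\le e^{2K}. \tag{8}$$

**Step 4: the optimizer's strategy.** Let $D=3K+2$ and $a=e^{-D}/48$. A *block* consists of rounds indexed, in increasing order, by the integers $t$ with $|\theta t|\le D$. In round $t$ of a block, the optimizer sets every risky coordinate of $g(t)$ to
$$\bar g(t)=a\Big(12\,e^{\theta t}+\frac{e^{-\theta t}}{F(-\theta)}-3\Big).$$
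By (8), we have $-3a\le\bar g(t)\le1/2$, so this play is allowed. The optimizer repeats the block forever.

Let $p(t)=1-y_1(t)$, so that the excess reward is $\bar g(t)p(t)$. If $|\theta t|\le2K+2$, the preceding $M$ rounds all lie in the same block. In that case every risky coordinate of $v(t)$ equals
$$\bar v(t)=a\,(e^{\theta t}+e^{-\theta t}-3)\in[-\tfrac12,\tfrac12]. \tag{9}$$
There are three kinds of rounds.

- **Rounds with $0\le\theta t\le1/2$.** Here $\bar g(t)\ge9a$, and (9) gives $\bar v(t)\le-a/2$. By (6), $1-p(t)\le2\varepsilon/a$. The excess reward is at least $9a-18\varepsilon$.
- **Rounds with $\bar g(t)<0$.** Here $4<e^{-\theta t}<3F(-\theta)\le3e^{2K}$. So (9) applies and gives $\bar v(t)\ge a$. By (6), $p(t)\le\varepsilon/a$. The excess reward is at least $-3\varepsilon$.
- **All other rounds.** Here $\bar g(t)\ge0$, so the excess reward is nonnegative whatever the learner does.

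A block has at most $2D/|\theta|+1\le3D/|\theta|$ rounds. At least $1/(2|\theta|)$ of them are of the first kind. If $a\ge2\varepsilon$, we conclude that
$$\varepsilon\ge\frac{9a-18\varepsilon}{6D}-3\varepsilon .$$
Since $D\ge2$, this gives $a\le4D\varepsilon$. The same inequality is immediate if $a<2\varepsilon$. In both cases,
$$\varepsilon\ge\frac{e^{-D}}{192D}\ge e^{-6K-10}.$$

**Step 5: conclusion.** By (7), $6K\le C\varepsilon^2H$ for an absolute constant $C$. There are two cases.

- If $C\varepsilon^2H\ge\frac14\ln H$, then $\varepsilon\ge\sqrt{\ln H/(4CH)}$.
- Otherwise, Step 4 gives $\varepsilon\ge e^{-10}H^{-1/4}\ge e^{-10}\sqrt{\ln H/H}$, because $\ln H\le\sqrt H$.

Letting $\varepsilon$ decrease to $\mathrm{Sur}(w,Q)$ proves the theorem. ∎

For an unweighted window, a cyclic strategy like the one in Theorem 4 takes a simple form.

**Example 1.** Fix $m\ge2$ and a small $\delta>0$, and let $M\to\infty$. Let $A$ be the $m\times m$ identity matrix, whose value is $1/m$. Suppose the learner is mean-based on the last $M$ rounds. In particular, it gives probability $o(1)$ to any action whose total loss in the window exceeds that of another action by at least $\delta M$.

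Let $P=m\lceil(1+\delta)M/m\rceil$. The optimizer cycles through the rows, playing each for $P/m$ consecutive rounds. At a time $t>M$, the window contains every residue modulo $P$ exactly once, except for $t,t+1,\dots,t+P-M-1$.

In all but a fraction $m\delta+o(1)$ of the rounds, these missing residues all belong to the row being played. The matching column then leads every other column by $P-M\ge\delta M$. The learner selects it with probability $1-o(1)$ and loses $1$.

Since $\delta$ is arbitrary, the long-run surplus approaches $1-1/m$. With two actions this is $1/2$, compared with the regret bound of $1/18$ in Schneider and Vodrahalli [2024].

## 4 Conclusion and future directions

We determined the worst-case value of planning against the Replicator Dynamics under any memory of finite total weight. Under a deadline for deleting data, truncated exponential weights are optimal up to constant factors, in both continuous and discrete time. In discrete time, every learner that acts on one weighted sum of its window is worse than the best bounded-recall learner by a factor $\Omega(\sqrt{\ln H})$.

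Three questions remain. First, the learner of Schneider and Vodrahalli uses $M$ weighted sums, and we show that one is insufficient. How many are needed to remove the logarithm? Second, Theorem 4 takes a supremum over games of all sizes. What is the exact value of anticipation with a fixed number of actions? Third, we have not optimized the constants in Theorem 5. Does $e^N$ times the least value of anticipation converge as $N\to\infty$?
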